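\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Fit for Continuous-Time Equilibrium Seeking in Online Games
under Bounded Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much constraint violation is unavoidable in
continuous-time online games when the accumulated value of the coupling
constraints is measured with an error that does not vanish. The games are
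strongly monotone with condition number below two and have a fixed number of
constraints. The error is arbitrary within a known bound $\eps$, and Slater's
condition is not assumed. Constant regret is shown to be attainable at every
noise level. Against the static Variational Generalized Nash Equilibrium
(VGNE), the optimal dimension-free fit at constant regret is
$\Theta(\eps^{4/5}T^{1/5})$ for one constraint and $\Theta(\eps^{2/3}T^{1/3})$
for two or more. These rates are attained by a Zeno-free event-triggered
algorithm with local action updates over ideal links. The lower bounds hold for
all centralized randomized algorithms and use a dimension $p$ that grows with
$T$. This growth is necessary: in lower dimensions the optimal centralized fit
is $\eps\sqrt p$ up to logarithmic factors. Against the time-varying VGNE, when
the players can solve an instantaneous priced game exactly, the optimal rates
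are $\Theta(\eps^{2/3}T^{1/3})$ and $\Theta(\eps^{1/2}T^{1/2})$ in every
dimension. Finally, an example shows that the usual fixed-gain flow has linear
regret under an arbitrarily small sinusoidal error.
\end{abstract}

\section{Introduction}
Noncooperative games with shared constraints model firms that sell in one
market, vehicles that charge from one feeder, and users of a common network.
Among their equilibria, the Variational Generalized Nash Equilibrium (VGNE) is
the one at which all players face the same price for each resource \cite{FK}.
When costs and capacities change unpredictably, a seeking algorithm is judged
by its regret against a VGNE and by its fit, the accumulated violation of the
constraints \cite{Lu,Chen}.

In continuous time a player sees its current cost while acting, and the regret
can stay bounded. Paternain and Ribeiro \cite{PR} proved this for one agent
with a saddle-point flow, and Yu et al.\ \cite{Yu} for distributed
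optimization. Chen, Qian, Dang and Qin \cite{Chen} obtained $\mathcal O(1)$
regret and $\mathcal O(\sqrt T)$ fit for online games. The last two works also
allow measurement noise. However, that noise is proportional to the
disagreement between multipliers, so it disappears at consensus, and its level
must be moderate. The constraint values that drive the multipliers are exact.
Robustness to external disturbances is left as future work in \cite{Chen}.

In practice, resource use is read from an energy meter, a tank level or a
buffer. Such a reading is quantized, late or noisy, so the accumulated use is
known only within some tolerance $\eps$. Since this error does not grow with
time, one might expect it to add only $\mathcal O(\eps)$ to the fit. Two
questions arise. Can constant regret survive such an error? If so, what is the
smallest fit that any algorithm can guarantee?

The discrete-time literature does not settle these questions. Random constraint
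feedback is studied in \cite{Agg,YLL}; for strongly convex losses, \cite{YLL}
obtains $\mathcal O(\log T)$ regret and $\mathcal O(\sqrt T\log T)$ violation.
The closest line of work concerns benchmarks that are feasible only over
windows \cite{Neely,LM,Lia,SV}, because a feasible action seen through an
imprecise meter appears to violate the constraints temporarily. There, Liang
and Modiano \cite{LM} prove a lower bound of the order of the window length,
independent of $T$, and attain it when the environment has finitely many
states. To the best of our knowledge, it was not known that a bounded error can
force a polynomially growing fit.

\begin{table}[htbp]
\centering
\caption{Comparison with related works. The static rates herein are worst-case
over the dimension.}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference & Constraint feedback & Benchmark & Regret & Fit\\
\midrule
Yu et al.\ \cite{Yu} & Exact & Static optimum & $\mathcal O(1)$ & $\mathcal O(\sqrt T)$\\
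Chen et al.\ \cite{Chen} & Exact & Static VGNE & $\mathcal O(1)$ & $\mathcal O(\sqrt T)$\\
\midrule
Herein, one constraint & Error at most $\eps$ & Static VGNE & $\mathcal O(\eps)$ & $\Theta(\eps^{4/5}T^{1/5})$\\
Herein, several constraints & Error at most $\eps$ & Static VGNE & $\mathcal O(\eps)$ & $\Theta(\eps^{2/3}T^{1/3})$\\
Herein, one constraint & Error at most $\eps$ & Time-varying VGNE & $\mathcal O(\eps)$ & $\Theta(\eps^{2/3}T^{1/3})$\\
Herein, several constraints & Error at most $\eps$ & Time-varying VGNE & $\mathcal O(\eps)$ & $\Theta(\eps^{1/2}T^{1/2})$\\
\bottomrule
\end{tabular}
\end{table}

This paper answers both questions for strongly monotone games with bounded
gradients, condition number below two and a known error bound. Its
contributions are as follows (see Table~\ref{tab}).
\begin{enumerate}
\item An event-triggered algorithm over ideal links keeps the regret against
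the static VGNE constant at every noise level. Its fit is
$\mathcal O(T^{1/5})$ for one constraint and $\mathcal O(T^{1/3})$ for several,
uniformly in the dimension. Both rates improve on the one proved in \cite{Chen}
with exact constraint values.
\item Against the time-varying VGNE, constant regret is obtained with fit
$\mathcal O(T^{1/3})$ and $\mathcal O(T^{1/2})$, respectively, however fast the
equilibrium moves. Here the players respond to the price with an exact Nash
equilibrium.
\item All four rates are proved optimal in both $T$ and $\eps$, even among
centralized randomized algorithms. The time-varying lower bounds hold in
dimension one. The static ones use dimensions of order $(T/\eps)^{2/5}$ and
$(T/\eps)^{2/3}$. For smaller dimension $p$, the optimal centralized fit is
shown to be $\eps\sqrt p$ up to logarithmic factors.
\end{enumerate}

Section~\ref{PF} formulates the problem. Section~\ref{MR} gives the algorithms
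and the lower bounds. Section~\ref{EX} contains examples, and Section~\ref{C}
concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The
positive part $[\cdot]_+$ and vector inequalities are componentwise, and a
superscript $j$ denotes the $j$th component of a vector in $\mathbb R^q$.

\section{Preliminaries and Problem Formulation}\label{PF}
\subsection{Online Noncooperative Game}
There are $N$ players on a connected undirected graph. Player $i$ chooses $x_i$
in a compact convex set $\Omega_i\subset\mathbb R^{p_i}$ and pays
$J_i(t,x_i,x_{-i})$ per unit time. Put $\Omega=\prod_i\Omega_i$ and
$p=\sum_ip_i$. The players share $q$ constraints
\[
g(t,x):=\sum_{i=1}^Ng_i(t,x_i)\leqslant \mathbf 0_q .
\]
The pseudo-gradient is $F=\col(F_1,\dots,F_N)$ with $F_i=\partial_{x_i}J_i$,
and $\partial g$ is the Jacobian of $g$ in $x$.

\begin{assum}\label{A1}
The functions $J_i$ and $g_i$ are measurable in $t$, continuous in $x$,
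continuously differentiable in $x_i$, and bounded on bounded time intervals.
The components of $g_i(t,\cdot)$ are convex. The map $F(t,\cdot)$ is
$m$-strongly monotone and $l$-Lipschitz on $\Omega$, with $m\leqslant l<2m$.
Moreover, $\operatorname{diam}\Omega\leqslant1$, $\|F\|\leqslant1$,
$\|\partial g\|\leqslant1$ and $m\leqslant1$.
\end{assum}

The last four bounds only fix units. Any game with uniformly bounded gradients
satisfies them after $x$, $J$ and $g$ are rescaled. The condition
$m+m_0/2>l$ of \cite{Chen}, where $m_0\leqslant l$ is a strong convexity
constant of the costs, implies $l<2m$. We write $\nu=m-l/2\in(0,1/2]$.

\begin{definition}
Let $X(t)=\{u\in\Omega\mid g(t,u)\leqslant0\}$ and
$X_T=\bigcap_{t\in[0,T]}X(t)$. If $X_T\neq\emptyset$, the \emph{static VGNE} is
the point $x^*\in X_T$ with $\ip{\int_0^TF(t,x^*)\dt}{u-x^*}\geqslant0$ for all
$u\in X_T$. If every $X(t)$ is nonempty, the \emph{time-varying VGNE} is the
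path $x^*(t)\in X(t)$ with $\ip{F(t,x^*(t))}{u-x^*(t)}\geqslant0$ for all
$u\in X(t)$.
\end{definition}

Both are well defined, since a continuous strongly monotone variational
inequality on a nonempty compact convex set has exactly one solution \cite{FP}.

\subsection{Measurement Model}
At time $t$, player $i$ knows $J_i(t,\cdot)$ and the Jacobian of
$g_i(t,\cdot)$. Thus it knows $g_i(t,\cdot)$ up to an additive term, such as an
exogenous load or capacity. The accumulated constraint value
\[
Q(t)=\int_0^tg(s,x(s))\,\mathrm ds
\]
is available only through a reading $Y(t)$, for instance the sum of the
players' local meters.

\begin{assum}\label{A2}
$Y(t)=Q(t)+e(t)$, where $e$ is right-continuous and $\|e(t)\|\leqslant\eps$ for
a known $\eps>0$.
\end{assum}

\begin{rem}
No statistical property of $e$ is assumed. The model covers bounded sensor
noise, quantization, send-on-delta reporting of the local meters, and bounded
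reporting delays when $g$ is bounded. It also covers any disturbance with a
bounded integral, such as a finite sum of sinusoids, that is added to the
measured value of $g$.
\end{rem}

In the lower bounds, an \emph{algorithm} is any rule that assigns a measurable
path in $\Omega$ to each instance and random seed, subject to causality.
Namely, suppose that two instances on the same $\Omega$ have the same costs and
Jacobians on $[0,t]$, and give the same readings there for every action path.
Then, for each seed, the two assigned paths agree on $[0,t]$. The rule may be
centralized and may know $T$ and $\eps$.

\subsection{Performance Metrics}
For a fixed profile or a path $u$, the regret and the fit are defined as in
\cite{Chen}:
\[
\mathcal R^T(u)=\int_0^T\sum_{i=1}^N\big(J_i(t,x_i,u_{-i})-J_i(t,u)\big)\dt,
\qquad \mathcal F^T=\|[Q(T)]_+\| .
\]

\begin{lem}\label{Lreg}
Under Assumption~\ref{A1},
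$\mathcal R^T(u)\leqslant\int_0^T\big(\ip{F(t,x)}{x-u}-\nu\|x-u\|^2\big)\dt$.
\end{lem}
\begin{proof}
Each $F_i$ is $l$-Lipschitz in $x_i$, so the integrand of $\mathcal R^T(u)$ is
at most $\ip{F(t,u)}{x-u}+\frac l2\|x-u\|^2$. Strong monotonicity gives
$\ip{F(t,u)}{x-u}\leqslant\ip{F(t,x)}{x-u}-m\|x-u\|^2$.
\end{proof}

\begin{rem}
This lemma is the only place where $l<2m$ is used. For the regret against the
actual opponents, $\int_0^T\sum_i(J_i(t,x)-J_i(t,u_i,x_{-i}))\dt$, the lemma
holds with $\nu=m/2$ for every $l$, by strong convexity in $x_i$. The two
regrets coincide in our lower-bound instances. Hence all theorems below hold
for this second regret at every condition number.
\end{rem}

Measuring time in units of $\eps$ divides $Q$, $Y$, $\mathcal R^T$ and
$\mathcal F^T$ by $\eps$ and preserves Assumption~\ref{A1}. The theorems are
stated for general $\eps$, but \emph{all algorithms and proofs are written for
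$\eps=1$}.

\section{Main Results}\label{MR}
Define the exponents for the static and the time-varying benchmark by
\[
(\gamma_{\rm s},\gamma_{\rm d})=
\begin{cases}(1/5,\,1/3),&q=1,\\ (1/3,\,1/2),&q\geqslant2.\end{cases}
\]
We first describe a multiplier schedule shared by the algorithms. We then prove
the upper bounds, the lower bounds, and the dependence on the dimension.

\subsection{Multiplier Schedule}
With an imprecise meter, each change of the multiplier may cost regret. The
algorithms therefore start with a slow multiplier. They speed it up only after
constraint violation has produced enough negative regret to pay for the change.

Time is divided into \emph{epochs} $[H-1,2H-1)$, $H=1,2,4,\dots$. An epoch
consists of \emph{stages} with \emph{budgets} $S=1/H,2/H,4/H,\dots$. Each stage
starts a virtual queue at $Z=\mathbf 0_q$. When component $j$ is sampled, it is
updated by
\begin{equation}\label{queue}
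Z^j\leftarrow[Z^j+V^j]_+ ,
\end{equation}
where $V^j$ is the increment of $Y^j$ since the previous sample. A stage lasts
until a test declares it \emph{completed} or the epoch ends, and all components
are sampled at its end. Its final queue is denoted by $Z_{\rm end}$. In the
analysis we cut the last epoch at $T$. This changes no action before $T$, and
the algorithms do not need to know $T$.

\begin{lem}\label{Lacc}
Let $\psi(t)\geqslant-2$. Let $U\geqslant0$ be a quantity carried from stage to
stage, with value $U_0\leqslant H/4$ at the start of an epoch. Suppose that
every stage of this epoch satisfies
\begin{equation}\label{stage}
\int_{\rm stage}\psi\dt\leqslant U_{\rm start}-U_{\rm end}+\frac S4
-S\cdot\mathbf 1\{\text{the stage is completed}\}.
\end{equation}
Then $\int_{\rm epoch}\psi\dt\leqslant U_0+1/H$, and every budget is at most
$7H$. In particular, the epoch has $\mathcal O(\log 2H)$ stages. Moreover,
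summing over all stages in $[0,T]$,
\begin{equation}\label{fit}
\mathcal F^T\leqslant2+\sum\|Z_{\rm end}\| .
\end{equation}
\end{lem}
\begin{proof}
Add \eqref{stage} up to the stage with budget $S$. The earlier stages are
completed, and their budgets sum to $S-1/H$. Hence
\[
-2H\leqslant\int\psi\dt\leqslant U_0-\tfrac34(S-1/H)+\tfrac S4
\leqslant U_0+1/H-S/2,
\]
which gives the first two claims. By \eqref{queue}, $Z_{\rm end}$ dominates the
increment of $Y$ over the stage. Thus
$Q(T)\leqslant\sum Z_{\rm end}+e(0)-e(T)$, which gives \eqref{fit}.
\end{proof}

In the next two subsections the multiplier is $\mu=\nabla\Phi(Z)$, where
$\Phi(Z)=\sum_j\phi(Z^j)$. For a stage parameter $\theta>0$, the function
$\phi$ and two auxiliary numbers $b,\kappa$ are
\begin{equation}\label{pot}
\begin{aligned}
q\geqslant2:&\quad \phi(s)=\frac{s^2}{2\theta},&b&=\frac1\theta,&\kappa&=1;\\
q=1:&\quad \phi(s)=\theta(\mathrm e^{s/\theta}-1)-s,\quad&b&=\frac{3(1+\mu)}{2\theta},\quad&\kappa&=\frac1{\max\{1,\mu\}}.
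\end{aligned}
\end{equation}
Quadratic queue potentials come from the drift-plus-penalty method
\cite{Neely}. Exponential ones were used for adversarial constraints in
\cite{SV}.

\begin{lem}\label{Lpot}
Assume $\theta\geqslant200$ if $q=1$. Then $b\kappa\leqslant3/\theta$, and
$b/2\leqslant\phi''(s)\leqslant b$ whenever $|s-Z^j|\leqslant18$. If
$\phi(Z^j)<S$, then $Z^j\leqslant\sqrt{2\theta S}$. If in addition $q=1$, then
\begin{equation}\label{expb}
1+\mu\leqslant2+\frac{2S}\theta,\qquad
b\leqslant\frac3\theta+\frac{3S}{\theta^2},\qquad
Z\leqslant\theta\ln\Big(2+\frac{2S}\theta\Big).
\end{equation}
\end{lem}
\begin{proof}
The quadratic case is immediate. For $q=1$ we have
$1+\mu=\mathrm e^{Z/\theta}$, $\kappa(1+\mu)\leqslant2$ and
$\phi''(s)=(1+\mu)\mathrm e^{(s-Z)/\theta}/\theta$, where
$\mathrm e^{\pm18/\theta}\in[3/4,3/2]$. The remaining claims follow from
$\phi(s)\geqslant s^2/(2\theta)$ and
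$\phi(Z)=\theta(\mu-\ln(1+\mu))\geqslant\theta\big(\frac{1+\mu}2-1\big)$.
\end{proof}

\subsection{Event-Triggered Seeking of the Static VGNE}
The players hold a common \emph{anchor} $z\in\Omega$. It is arbitrary at time
$0$. At the start of each later epoch it is set to the time average of $x$ over
the preceding epoch. In a stage, put $A=\nu H/2$,
$K=1000\max\{l^2/\nu^2,\nu^{-1/2}\}$ and
\begin{equation}\label{theta}
\theta=\begin{cases}K(H/S^2)^{1/3},&q\geqslant2,\\
K\max\{(H/S^2)^{1/3},(H/S)^{1/4},1\},&q=1.\end{cases}
\end{equation}
A stage is divided into \emph{rounds}. Consider a round that starts at $\tau$
with state $(z,Z)$ and the corresponding $\mu,b,\kappa$. Set
\begin{equation}\label{W}
W=\min\Big\{\frac{\nu A}{2l^2},\ \frac1{2\kappa}\sqrt{\frac Ab}\Big\},
\qquad\alpha=\frac WA .
\end{equation}
During the round, player $i$ plays
\begin{equation}\label{play}
x_i(t)=\argmin_{y\in\Omega_i}\Big\{\ip{F_i(t,z)}{y}+\mu^\top g_i(t,y)
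+\frac{\|y-z_i\|^2}{2\alpha}\Big\}.
\end{equation}
The round ends at the first time $\tau'$ at which
\begin{equation}\label{trig}
\big\|[Z+Y(\tau')-Y(\tau)]_+-Z\big\|\geqslant16,
\end{equation}
or $\tau'=\tau+W$, or the epoch ends. It is called \emph{triggered} if
\eqref{trig} holds. All components are then sampled, which gives $Z'$, $\mu'$
and $\delta=\mu'-\mu$. With $w(t)=(z-x(t))/\alpha$, the anchor becomes the
projection
\begin{equation}\label{anchor}
z'=P_\Omega\Big(z-\frac1A\int_\tau^{\tau'}(w+\zeta)\dt\Big),\qquad
\zeta(t)=\begin{cases}\dfrac\delta\mu\big(w(t)-F(t,z)\big),&q=1\text{ and }\mu>1,\\[2mm]
\partial g(t,x(t))^\top\delta,&\text{otherwise.}\end{cases}
\end{equation}
The stage is completed if $\Phi(Z')\geqslant S$.

\begin{rem}
The unknown additive part of $g_i$ does not affect \eqref{play}. Both
\eqref{play} and \eqref{anchor} split over the players, so costs and Jacobians
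stay local. The meter readings are summed along a spanning tree, whose root
tests \eqref{trig}. At each event, $Z'$ and the blocks $z_i'$ are relayed along
the tree. This relaying is assumed exact and instantaneous. The pair
\eqref{play}, \eqref{anchor} is a prediction and correction step in the spirit
of \cite{CT,Nem}, and the averaging between epochs follows \cite{HK}.
\end{rem}

\begin{thm}\label{Tstatic}
Suppose that Assumptions~\ref{A1} and \ref{A2} hold and $X_T\neq\emptyset$.
Then algorithm \eqref{theta}--\eqref{anchor} has finitely many events in
$[0,T]$, and
\[
\mathcal R^T(u)\leqslant3\eps\quad\text{for all }u\in X_T,\qquad
\mathcal F^T\leqslant C\eps(1+T/\eps)^{\gamma_{\rm s}},
\]
where $C$ depends only on $m$ and $l$.
\end{thm}
\begin{proof}
Fix $u\in X_T$ and put
\[
\psi=\ip{F(t,x)}{x-u}-\frac\nu2\|x-u\|^2,\qquad U=\frac A2\|z-u\|^2 .
\]
We verify \eqref{stage} and then apply Lemma~\ref{Lacc}.

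Since $Q$ is continuous and $\|e\|\leqslant1$, the threshold in \eqref{trig} is
overshot by at most $2$. Thus $\|Z'-Z\|\leqslant18$ in every round. In a
triggered round $Q$ moves by at least $14$, and $g$ is bounded on
$[0,T]\times\Omega$. Also, $W$ is bounded away from zero within a stage, by
Lemma~\ref{Lpot}. Hence each stage has finitely many rounds.

\textbf{Step 1: One round.} The optimality condition of \eqref{play} is
\begin{equation}\label{opt}
\ip{F(t,z)+\partial g(t,x)^\top\mu}{x-u}\leqslant\ip{w}{x-u}.
\end{equation}
Convexity and feasibility of $u$ give $g(t,x)\leqslant\partial g(t,x)(x-u)$.
With $v=w+\zeta$, we claim that
\begin{equation}\label{key}
\ip{F(t,z)}{x-u}+\mu'^\top g(t,x)\leqslant\ip{v}{x-u}.
\end{equation}
If $\zeta=\partial g^\top\delta$, add $\ip{\zeta}{x-u}$ to \eqref{opt} and use
$\mu'\geqslant0$. In the other case, \eqref{opt} gives
$\mu g(t,x)\leqslant\ip{w-F(t,z)}{x-u}$, and we multiply this by
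$\mu'/\mu=1+\delta/\mu\geqslant0$.

In both cases $\|\zeta\|\leqslant\kappa\|\delta\|+\|w\|/2$. Indeed, if $q=1$
and $\mu>1$, then $|\delta|\leqslant18b\leqslant54\mu/\theta\leqslant\mu/2$.

The projection is nonexpansive and the round has length at most $W=\alpha A$.
Therefore
\[
\int\ip{v}{z-u}\dt\leqslant U-U'+\frac1{2A}\Big\|\int v\dt\Big\|^2
\leqslant U-U'+\frac\alpha2\int\|v\|^2\dt,
\]
where the integrals are over the round. Use $x=z-\alpha w$, the identity
$\|v\|^2-2\ip vw=\|\zeta\|^2-\|w\|^2$, and
$\|\zeta\|^2\leqslant2\kappa^2\|\delta\|^2+\|w\|^2/2$. Since
$\alpha W\kappa^2\leqslant1/(4b)$ by \eqref{W}, we get
\[
\int\ip{v}{x-u}\dt\leqslant U-U'+\frac{\|\delta\|^2}{4b}
-\frac\alpha4\int\|w\|^2\dt .
\]
Because $\alpha\leqslant\nu/(2l^2)$,
\[
\ip{F(t,x)-F(t,z)}{x-u}\leqslant l\alpha\|w\|\,\|x-u\|
\leqslant\frac\nu2\|x-u\|^2+\frac\alpha4\|w\|^2 .
\]
Combining the last two inequalities with \eqref{key} yields
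\begin{equation}\label{round}
\int\psi\dt+\mu'^\top\big(Q(\tau')-Q(\tau)\big)
\leqslant U-U'+\frac{\|\delta\|^2}{4b}.
\end{equation}

\textbf{Step 2: One stage.} A component of $\mu'$ vanishes whenever
\eqref{queue} truncates it. Together with $\phi''\leqslant b$ between $Z^j$ and
$Z'^j$, this gives
\begin{equation}\label{dual}
\mu'^\top V=\mu'^\top(Z'-Z)\geqslant\Phi(Z')-\Phi(Z)+\frac{\|\delta\|^2}{2b}.
\end{equation}
Index the rounds of the stage by $k$, and let $e_k$ be the error at the start
of round $k$. The multiplier starts at zero, so
\begin{equation}\label{abel}
\sum_k\mu_{k+1}^\top(e_{k+1}-e_k)=\sum_k\delta_k^\top(e_{\rm end}-e_k)
\leqslant2\sum_k\|\delta_k\| .
\end{equation}
The increment of $Q$ in round $k$ is $V_k-(e_{k+1}-e_k)$. Hence
\eqref{round}--\eqref{abel} imply
\begin{equation}\label{loss}
\int_{\rm stage}\psi\dt+\Phi(Z_{\rm end})\leqslant U_{\rm start}-U_{\rm end}
+\sum_k\Big(2\|\delta_k\|-\frac{\|\delta_k\|^2}{4b_k}\Big).
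\end{equation}

In a triggered round, $\phi''\geqslant b_k/2$ gives
$\|\delta_k\|\geqslant8b_k$, so its term is nonpositive. Every other term is at
most $4b_k$. The untriggered rounds have length $W_k\leqslant H$, except
possibly the last, so their values $W_k$ sum to at most $2H$. The sum in
\eqref{loss} is therefore at most
\begin{equation}\label{loss2}
8H\max_k\frac{b_k}{W_k}
=\max_k\max\Big\{\frac{32l^2}{\nu^2}\,b_k,\
\frac{16\sqrt2}{\sqrt\nu}\,\kappa_kb_k^{3/2}\sqrt H\Big\}.
\end{equation}

From \eqref{theta} and $SH\geqslant1$ we have $1/\theta\leqslant S/K$ and
$\theta^{-3/2}\sqrt H\leqslant S/K$. For $q\geqslant2$, these are the bounds on
$b_k$ and $\kappa_kb_k^{3/2}\sqrt H$. For $q=1$, \eqref{expb} and \eqref{theta}
give $b_k\leqslant6S/K$ and
\[
\kappa_kb_k^{3/2}\sqrt H\leqslant3\sqrt3\,
\big(\theta^{-3/2}+\sqrt S\,\theta^{-2}\big)\sqrt H\leqslant11S/K .
\]
By the choice of $K$, \eqref{loss2} is at most $S/4$ in both cases. This proves
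\eqref{stage}. By Lemma~\ref{Lacc} there are finitely many stages, so Zeno
behavior is excluded.

\textbf{Step 3: Regret.} In the first epoch $U_0\leqslant1/4$. In each later
epoch, Jensen's inequality bounds $U_0$ by the integral of
$\frac\nu2\|x-u\|^2$ over the preceding epoch. Summing Lemma~\ref{Lacc} over
the epochs gives
\[
\int_0^T\psi\dt\leqslant\frac14+2+\frac\nu2\int_0^T\|x-u\|^2\dt .
\]
Lemma~\ref{Lreg} now gives $\mathcal R^T(u)\leqslant3$.

\textbf{Step 4: Fit.} Before the last round of a stage we have $\Phi(Z)<S$, and
that round moves $Z$ by at most $18$. For $q\geqslant2$, it follows that
\[
\|Z_{\rm end}\|-18\leqslant\sqrt{2\theta S}=\sqrt{2K}\,(HS)^{1/6}.
\]
The budgets double and are at most $7H$, so the epoch contributes
$\mathcal O(H^{1/3})$ to \eqref{fit}.

For $q=1$, write $S=sH^{1/5}$. If $s\leqslant1$, then
$\theta=KH^{1/5}s^{-2/3}$. If $s>1$, then $S\leqslant7H$ shows that $\theta$
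lies between $KH^{1/5}s^{-1/4}$ and twice this value. Lemma~\ref{Lpot} gives
\[
Z_{\rm end}-18\leqslant
\begin{cases}\sqrt{2K}\,H^{1/5}s^{1/6},&s\leqslant1,\\
2KH^{1/5}s^{-1/4}\ln(2+2s^{5/4}),&s>1.\end{cases}
\]
Along a geometric sequence of ratio two, both bounds sum to
$\mathcal O(H^{1/5})$. Summing over the epochs $H\leqslant T+1$ completes the
proof.
\end{proof}

\begin{rem}
The first case of \eqref{anchor} produces the exponent $1/5$. When the price of
a single resource is large, \eqref{opt} lets us replace the constraint gradient
by $(w-F)/\mu$. Its part $F/\mu$ is small, so the rounds can be longer. With
two constraints, large prices may cancel each other. Theorem~\ref{Tlower} shows
that no such improvement is then possible.
\end{rem}

\subsection{Seeking of the Time-Varying VGNE}
Suppose now that, for a given $\mu$, the players can play the Nash equilibrium
of the game with costs $J_i+\mu^\top g_i$ on $\Omega$. That is,
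\begin{equation}\label{NE}
\ip{F(t,x(t))+\partial g(t,x(t))^\top\mu}{x(t)-y}\leqslant0
\quad\text{for all }y\in\Omega .
\end{equation}
For decoupled costs this is a local minimization. For coupled costs it is an
idealization, which is permitted in the class of algorithms covered by the
lower bounds.

Use \eqref{pot} with $\theta=K\max\{\sqrt{H/S},1\}$, where now
$K=4000q/\sqrt\nu$. Each component has its own trigger: $Z^j$ is sampled as
soon as $|V^j|\geqslant3$. The stage is completed when a newly sampled
component satisfies $\phi(Z^j)\geqslant S$.

\begin{thm}\label{Tdyn}
Suppose that Assumptions~\ref{A1} and \ref{A2} hold, and let $u(t)\in X(t)$ be
any measurable path on $[0,T]$. Then this algorithm has finitely many events in
$[0,T]$, and
\[
\mathcal R^T(u)\leqslant2\eps,\qquad
\mathcal F^T\leqslant C\eps(1+T/\eps)^{\gamma_{\rm d}},
\]
where $C$ depends only on $m$, $l$ and $q$.
\end{thm}
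\begin{proof}
Between two triggers of component $j$, the value $Q^j$ moves by at least $1$.
So a stage has finitely many events. Also $|V^j|\leqslant5$ at every sample.

\textbf{Step 1: Regret.} From \eqref{NE} and convexity,
\begin{equation}\label{NE2}
\ip{F(t,x)}{x-u}+\mu^\top g(t,x)\leqslant0 .
\end{equation}
We always have $g^j(t,x)\leqslant\|x-u\|$. For $q=1$, \eqref{NE2} also gives
$\mu g(t,x)\leqslant\|x-u\|$. Thus $g^j(t,x)\leqslant\kappa\|x-u\|$ in both
cases.

Fix a stage and a component, and omit $j$. On its $k$th sampling interval,
\[
\int\mu g\dt=\mu_{k+1}V_k-\delta_kV_k-\mu_k(e_{k+1}-e_k).
\]
Use \eqref{dual} and sum by parts as in \eqref{abel}. Since
$\sum_k\delta_k=\mu_{\rm end}\geqslant0$, we obtain
\[
\int_{\rm stage}\mu g\dt\geqslant\phi(Z_{\rm end})-7\sum_k|\delta_k|
\geqslant\phi(Z_{\rm end})-14\sum_k[\delta_k]_+ .
\]
If $\delta_k>0$ and the interval is not the last one, then $V_k\geqslant3$.
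Hence $1\leqslant\int g\dt\leqslant\kappa_k\int\|x-u\|\dt$ on that interval,
and
\[
\delta_k\leqslant5b_k\leqslant\frac{15}\theta\int\|x-u\|\dt .
\]
For the last interval, Lemma~\ref{Lpot} with $1/\theta\leqslant S/K$ and
$\theta\geqslant K$ gives $\delta_k\leqslant5b_k\leqslant30S/K$.

Put $\psi=\ip{F(t,x)}{x-u}-\nu\|x-u\|^2$. Adding the components and using
\eqref{NE2},
\begin{align*}
\int_{\rm stage}\psi\dt+\Phi(Z_{\rm end})
&\leqslant\int_{\rm stage}\Big(\frac{210q}\theta\|x-u\|-\nu\|x-u\|^2\Big)\dt
+\frac{420qS}K\\
&\leqslant\frac{(105q)^2H}{\nu\theta^2}+\frac{420qS}K\leqslant\frac S4 .
\end{align*}
This is \eqref{stage} with $U=0$. Lemmas~\ref{Lacc} and \ref{Lreg} give
$\mathcal R^T(u)\leqslant2$ and $S\leqslant7H$.

\textbf{Step 2: Fit.} Since $S\leqslant7H$, we have
$K\sqrt{H/S}\leqslant\theta\leqslant3K\sqrt{H/S}$. Hence
$Z^j_{\rm end}-5\leqslant\sqrt{6K}\,(HS)^{1/4}$, which sums to
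$\mathcal O(\sqrt H)$ over an epoch. For $q=1$, write $S=sH^{1/3}$.
Lemma~\ref{Lpot} gives
\[
Z_{\rm end}-5\leqslant3KH^{1/3}\min\{s^{1/4},\,s^{-1/2}\ln(2+2s^{3/2})\},
\]
which sums to $\mathcal O(H^{1/3})$. The claim follows from \eqref{fit}.
\end{proof}

\subsection{Lower Bounds for All Algorithms}
In the construction below, the meter hides the sign of one small fluctuation of
capacity in each of $n$ time blocks. The value of the resource then moves
according to that sign. A bounded martingale with $n$ steps can have total
variation of order $\sqrt n$, a fact familiar from repeated games with
incomplete information \cite{MZ}. This turns an error of size $\eps$ into a
loss of size $\eps\sqrt n$.

\begin{thm}\label{Tlower}
Fix $N$, the dimensions $p_i$ and $q$, constants $m,l$ as in
Assumption~\ref{A1}, and $T\geqslant16\eps$. Let
$\Gamma=\min\{\sqrt p,(T/\eps)^{\gamma_{\rm s}}\}$ for the static VGNE, and
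$\Gamma=(T/\eps)^{\gamma_{\rm d}}$ for the time-varying VGNE. For every
randomized algorithm there is an instance satisfying Assumptions~\ref{A1} and
\ref{A2} in which the respective VGNE $x^*$ exists and
\[
\mathbb E\big[\mathcal R^T(x^*)+\mathcal F^T\big]\geqslant\frac{\eps\Gamma}{100}
\quad\text{if }q=1,\qquad
\mathbb E\big[\mathcal F^T\big]\geqslant\frac{\eps\Gamma}{100}
\quad\text{if }q\geqslant2 .
\]
The instance has decoupled quadratic costs, affine constraints and a continuous
error, all fixed in advance.
\end{thm}
\begin{proof}
Let $n=\min\{p,\lfloor(T/16)^{2\gamma_{\rm s}}\rfloor\}$ in the static case and
$n=\lfloor(T/16)^{2\gamma_{\rm d}}\rfloor$ in the time-varying case. Then
$\sqrt n/16\geqslant\Gamma/100$. It suffices to prove the bound $\sqrt n/16$ on
average over a random instance.

\textbf{Step 1: Construction.} Divide $[0,T]$ into $n$ equal blocks and put
$\rho=n/T$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and
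define
\[
P_1=\tfrac12,\qquad P_{k+1}=P_k-\sigma_kP_k(1-P_k)/\sqrt n .
\]
This is a martingale in $(0,1)$ with increments of size at most
$1/(4\sqrt n)$. Hence
\begin{equation}\label{var}
\mathbb E[P_k(1-P_k)]=\tfrac14-\operatorname{Var}P_k\geqslant\tfrac3{16}.
\end{equation}

Let $\xi_k(x)$ be the $k$th scalar coordinate of $x$ in the static case, and
the first coordinate in the time-varying case. In block $k$ set
\[
f(t,x)=\frac m2\|x\|^2-\frac{P_k}2\,\xi_k(x),\qquad
g^1(t,x)=\frac{\xi_k(x)-\rho\sigma_k}2 .
\]
If $q\geqslant2$, set $g^2=-P_kg^1$ and let the other components be zero. The
cost $J_i$ consists of the terms of $f$ that involve $x_i$, and the owner of
coordinate $\xi_k$ holds $g$.

Consider the cube in which the coordinates used range over $[-\rho,\rho]$ and
the others vanish. By the choice of $n$, its points have norm at most $1/16$.
Let $\Omega$ be any product of compact convex sets that contains this cube and
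lies in the centered ball of radius $1/2$. Then Assumption~\ref{A1} holds.
Define $u$ by $\xi_k(u)=\rho\sigma_k$ in block $k$, with unused coordinates
zero. It is a feasible fixed profile in the static case and a feasible path in
the time-varying case.

Put $\sigma_0=P_0=0$. At time $(k-1+s)T/n$, $s\in[0,1]$, let
\[
e^1=\tfrac12\big(s\sigma_k+(1-s)\sigma_{k-1}\big),\qquad
e^2=-\tfrac12\big(sP_k\sigma_k+(1-s)P_{k-1}\sigma_{k-1}\big),
\]
where $e^2$ is present only if $q\geqslant2$ and further components vanish.
Then $e$ is continuous and $\|e\|\leqslant1$. In block $k$,
\[
2\dot Y^1=\xi_k(x)-\rho\sigma_{k-1},\qquad
2\dot Y^2=-P_k\xi_k(x)+\rho P_{k-1}\sigma_{k-1}.
\]
Thus the costs, Jacobians and readings in the first $k$ blocks do not involve
$\sigma_k,\dots,\sigma_n$. By causality, neither do the actions in these
blocks.

\textbf{Step 2: Accumulation of the error.} Let $Q_k=Q^1(kT/n)$. By Step 1, the
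pair $(P_k,\,Q_k+\sigma_k/2)$ is independent of $\sigma_k$. With \eqref{var},
this gives
\[
\mathbb E[(P_{k+1}-P_k)Q_k]=\frac{\mathbb E[P_k(1-P_k)]}{2\sqrt n}
\geqslant\frac3{32\sqrt n}.
\]
Put $\Xi=-\sum_{k=1}^nP_k(Q_k-Q_{k-1})$. Summation by parts shows that
$\Xi+P_{n+1}Q_n=\sum_{k=1}^n(P_{k+1}-P_k)Q_k$. Therefore
\begin{equation}\label{amp}
\mathbb E\big[\Xi+[Q_n]_+\big]\geqslant3\sqrt n/32 .
\end{equation}

\textbf{Step 3: Conclusion.} If $q\geqslant2$, then $\Xi$ is the second
component of $Q(T)$. Thus $\Xi+[Q_n]_+\leqslant\sqrt2\,\mathcal F^T$, and
\eqref{amp} gives $\mathbb E[\mathcal F^T]\geqslant\sqrt n/16$.

Let $q=1$, so that $\mathcal F^T=[Q_n]_+$. Since $F=\nabla f$, the VGNE
minimizes $\int f\dt$ among feasible profiles or feasible paths, respectively.
Consequently,
\[
\mathcal R^T(x^*)\geqslant\int_0^T\big(f(t,x)-f(t,u)\big)\dt
\geqslant\Xi-\frac12\int_0^T\|u\|^2\dt .
\]
The subtracted term equals $n^3/(2T)$ in the static case, where
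$n^{5/2}\leqslant T/16$. It equals $n^2/(2T)$ in the time-varying case, where
$n^{3/2}\leqslant T/16$. In both cases it is at most $\sqrt n/32$, and
\eqref{amp} finishes the proof.
\end{proof}

\begin{rem}
Theorems~\ref{Tstatic}--\ref{Tlower} establish the four rates in
Table~\ref{tab} as $T/\eps\to\infty$. For $q=1$, the rate does not improve even
if the regret may grow at any smaller order. For $q\geqslant2$, the lower bound
holds whatever the regret is.
\end{rem}

\subsection{Dependence on the Dimension}
For the static benchmark and $p\leqslant(T/\eps)^{2\gamma_{\rm s}}$, the lower
bound is of order $\eps\sqrt p$. The next theorem shows that this is sharp up
to logarithmic factors for fixed $q$. Its algorithm is a variant of exponential
weights on a net \cite{CBL}. It is centralized and its running time is
exponential in $p$.

\begin{thm}\label{Tdim}
There is a centralized algorithm such that, whenever Assumptions~\ref{A1} and
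\ref{A2} hold and $X_T\neq\emptyset$,
\[
\mathcal R^T(u)\leqslant4\eps\quad\text{for all }u\in X_T,\qquad
\mathcal F^T\leqslant C\eps\sqrt{pq}\,\ln^{5/2}(2+T/\eps),
\]
where $C$ is an absolute constant.
\end{thm}
\begin{proof}
\textbf{Step 1: Algorithm.} In epoch $H$, take an $H^{-2}$-net of $\Omega$ with
at most $M=(3H^2)^p$ points. In a stage, put
\[
a=\frac S{8\ln M},\qquad\theta=\frac{18q}a,\qquad
\Phi(c)=\frac{\|[c]_+\|^2}{2\theta}.
\]
All components are sampled with a period $h\leqslant1$ chosen below. The stage
is completed when $\Phi(Z-3\cdot\mathbf 1_q)\geqslant S$.

For each net point $\omega$, let $r_\omega$ be the integral of
$\ip{F(t,x)}{x-\omega}$ since the start of the stage. Keep also a queue
$B_\omega$, initially zero, with
\[
B_\omega\leftarrow[B_\omega+V-d_\omega]_+,\qquad
d_\omega=\int_{\rm round}\big(g(t,x)-g(t,\omega)\big)\dt .
\]
The vector $d_\omega$ is computable from the Jacobians, and
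$\|d_\omega\|\leqslant h$. Discard $\omega$ for the rest of the stage once a
component of $B_\omega$ exceeds $3$. For a probability vector $\pi$ on the
surviving points, define
\[
c(\pi)=Z-\sum_\omega\pi_\omega B_\omega,\qquad
\Psi(\pi)=\sum_\omega\pi_\omega r_\omega+\Phi(c(\pi))
-a\sum_\omega\pi_\omega\ln\pi_\omega .
\]
In the $1$-norm, the entropy term is $a$-strongly concave by Pinsker's
inequality, and the middle term is $(9q/\theta)$-smooth. Hence $\Psi$ is
$(a/2)$-strongly concave. Let $\pi^*$ be its maximizer, and play
$x=\sum_\omega\pi^*_\omega\omega$ during the next round.

\textbf{Step 2: Regret.} Let $\bar u$ be a net point nearest to $u\in X_T$.
Over consecutive rounds, the sum of $V-d_{\bar u}$ is $\int g(t,\bar u)\dt$
plus an increment of $e$. Each of its components is at most
$H\cdot H^{-2}+2\leqslant3$. So $\bar u$ is never discarded.

Mark the values after a round by primes, and put
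$d(\pi)=\sum_\omega\pi_\omega d_\omega$. For $\pi$ supported on the new
survivors,
\[
[c'(\pi)]_+\leqslant[c(\pi)+d(\pi)]_+ .
\]
Indeed, if $Z'^j=0$, the $j$th component on the left vanishes. Otherwise
$Z'^j=Z^j+V^j$, and we use $B'_\omega\geqslant B_\omega+V-d_\omega$.

Jensen's inequality gives $d(\pi^*)\leqslant0$, and the choice of $x$ gives
$\sum_\omega\pi^*_\omega(r'_\omega-r_\omega)=0$. Moreover,
$\nabla\Phi(c(\pi))$ is nonnegative and has norm at most
$\Lambda=(\sqrt{2\theta S}+3\sqrt q)/\theta$. Hence
\[
\Psi'(\pi)\leqslant\Psi(\pi)+(1+\Lambda)h\|\pi-\pi^*\|_1+\frac{h^2}{2\theta}
\leqslant\Psi(\pi^*)+h^2\Big(\frac{(1+\Lambda)^2}a+\frac1{2\theta}\Big).
\]
A stage has at most $2H/h$ rounds. Choose $h$ so small that these increments
sum to at most $S/8$. Initially $\max\Psi\leqslant a\ln M=S/8$. Evaluating
$\Psi$ at the point mass on $\bar u$ gives
\[
r_{\bar u}+\Phi(Z_{\rm end}-3\cdot\mathbf 1_q)\leqslant S/4 .
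\]
This is \eqref{stage} with $\psi=\ip{F(t,x)}{x-\bar u}$ and $U=0$. Replacing
$\bar u$ by $u$ costs at most $1/H$ per epoch. Lemmas~\ref{Lacc} and \ref{Lreg}
give $\mathcal R^T(u)\leqslant4$.

\textbf{Step 3: Fit.} In each round $V^j\leqslant h+2\leqslant3$. Therefore
\[
\|Z_{\rm end}\|\leqslant\sqrt{2\theta S}+6\sqrt q=\sqrt{288\,q\ln M}+6\sqrt q .
\]
There are $\mathcal O(\ln^2(2+T))$ stages in total, and \eqref{fit} gives the
claim.
\end{proof}

\section{Illustrative Examples}\label{EX}
\subsection{Failure of the Fixed-Gain Flow}
Take one player with $\Omega=[-\frac12,\frac12]$, $J=\frac12(x-\frac12)^2$ and
$g=x$, so that $x^*=0$. Let $e(t)=\eps\sin t$ with $\eps\leqslant1/4$. Driven
by the reading, the algorithm of \cite{Chen} is the projected version of
\[
\dot x=\tfrac12-x-\mu,\qquad\dot\mu=\dot Y=x+\eps\cos t .
\]
It has the interior solution $\bar x=-\eps\sin t$,
$\bar\mu=\frac12+\eps(\sin t+\cos t)$, whose regret is
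$\eps^2T/4+\mathcal O(1)$. Any other solution satisfies
\[
\frac12\frac{\mathrm d}{\mathrm dt}\big((x-\bar x)^2+(\mu-\bar\mu)^2\big)
\leqslant-(x-\bar x)^2,
\]
so $x-\bar x$ is square integrable. Hence
$\mathcal R^T(x^*)=\eps^2T/4+\mathcal O(\sqrt T)$ from every initial state. On
the same instance, Theorem~\ref{Tstatic} gives regret at most $3\eps$.

\subsection{Online UAV Swarm and Nash--Cournot Games}
Each of the two games simulated in \cite{Chen} has one coupling constraint,
which $x=0$ satisfies at all times. The constants reported there are $m=2.22$,
$l=2.7$ for the swarm and $m=3.9$, $l\leqslant5.63$ for the market, so $l<2m$
in both. After rescaling, Theorem~\ref{Tstatic} gives constant regret and
$\mathcal O(T^{1/5})$ fit for both games, under any meter error with a known
bound.

\section{Conclusion}\label{C}
For the strongly monotone online games considered here, a bounded error in the
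accumulated constraint values never prevents constant regret, but it can force
a fit far larger than the error itself. For one and for several constraints,
the optimal dimension-free exponents are $1/5$ and $1/3$ against the static
VGNE. Against the time-varying VGNE, with exact equilibrium responses, they are
$1/3$ and $1/2$ in every dimension. It remains open to determine the
logarithmic factors in low dimension, to attain the low-dimensional rate by an
efficient distributed algorithm, and to adapt to an unknown error bound.

\begin{thebibliography}{99}
\bibitem{FK} F. Facchinei and C. Kanzow, ``Generalized Nash equilibrium problems,'' \emph{Ann. Oper. Res.}, vol. 175, 2010.
\bibitem{Lu} K. Lu, G. Li, and L. Wang, ``Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{Chen} J. Chen, S. Qian, C. Dang, and S. Qin, ``Continuous-time distributed seeking for variational generalized Nash equilibrium of online game,'' arXiv:2409.04765.
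\bibitem{PR} S. Paternain and A. Ribeiro, ``Online learning of feasible strategies in unknown environments,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{Yu} Y. Yu, X. Li, L. Li, and L. Xie, ``Distributed online optimization for heterogeneous linear multi-agent systems with coupled constraints,'' arXiv:2306.14037.
\bibitem{Agg} V. Aggarwal, ``Constrained online learning with noisy constraint values,'' arXiv:2609.06921.
\bibitem{YLL} K. Yu, J. Lee, and D. Lee, ``Constrained online convex optimization without Slater's condition,'' arXiv:2606.31480.
\bibitem{Neely} M. J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.
\bibitem{LM} Q. Liang and E. Modiano, ``Network utility maximization in adversarial environments,'' in \emph{Proc. IEEE INFOCOM}, 2018, arXiv:1712.08672.
\bibitem{Lia} N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, ``Cautious regret minimization: Online optimization with long-term budget constraints,'' in \emph{Proc. ICML}, 2019.
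\bibitem{SV} A. Sinha and R. Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{CT} G. Chen and M. Teboulle, ``A proximal-based decomposition method for convex minimization problems,'' \emph{Math. Program.}, vol. 64, 1994.
\bibitem{Nem} A. Nemirovski, ``Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, vol. 15, 2004.
\bibitem{HK} E. Hazan and S. Kale, ``Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
\bibitem{MZ} J.-F. Mertens and S. Zamir, ``The maximal variation of a bounded martingale,'' \emph{Israel J. Math.}, vol. 27, 1977.
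\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\end{thebibliography}
\end{document}
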